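# Generic Efficient Sets: Order Types, Structural Stability and the Reach of the Additive Weight Method

Claude

*Autonomous unpublished manuscript*

**Abstract** The order type of a vector optimization problem records how each objective ranks the efficient solutions. We describe the order types of most continuous problems, in the sense of Baire category, on a compact metric space without isolated points. With two objectives, most problems share one order type and are structurally stable among themselves. With three or more, every order type is nowhere dense, and most efficient sets are rigid and are classified by a sequence of finite invariants. We then study the additive weight method when each objective may be rescaled monotonically. For $m\ge3$ objectives on a closed manifold of dimension at least $m-1$, and for $r<2$, most problems in the little Hölder class $C^r$ have the following property: whatever the rescaling, additive weights reach only a meagre part of the efficient set. The bound 2 is sharp.

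**Keywords** Vector optimization · Efficient solutions · Generic stability · Structural stability · Additive weight method · Proper efficiency

## 1 Introduction

The theory of generic stability asks how the solutions of most optimization problems respond to perturbations. Yu [1] proved generic stability of weakly efficient solutions. Xiang and Zhou [2, 3] studied essential sets and continuity of the efficient solution mapping. Xiang and Yin [4] used additive weights to show that most problems have an essential efficient solution, and they characterized these solutions. Less is known about what a typical efficient set looks like. Zaslavski [5] showed that most problems of a related class have infinitely many minimal values, and Wieacker [6] studied the convex hull of a typical compact set.

Two questions lie beyond these results. First, when efficient solutions survive a perturbation, can they be matched with the new ones so that every objective ranks them as before? This is a form of structural stability, a subject introduced into smooth vector optimization by Smale [7]. The closest results known to us concern the rigidity of smooth webs [8].

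Second, how much of the efficient set can additive weights reach? Increasing transformations of the objectives preserve efficiency but change the additive weight solutions. Li [9] showed that a power transformation convexifies the efficient frontier, under hypotheses that include twice differentiability. One may hope that a transformation adapted to the problem works without such hypotheses.

Both questions concern the order type of the efficient set. We first show that, on a compact metric space without isolated points, the generic properties of this order type are exactly those that can be forced in a game on finite sets. We then prove that generic structural stability holds in this setting for two objectives and fails for three or more. Finally, for $m\ge3$ objectives on a closed manifold of dimension at least $m-1$, we show that no rescaling repairs the additive weight method for most problems with fewer than two derivatives.

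We borrow the substitution decomposition from the theory of permutations [10], and the use of finite approximations to study generic isomorphism classes from descriptive set theory [11]. The idea that three criteria turn ordinal information into cardinal information is classical in utility theory [12].

## 2 Generic Order Types

In what follows, $X$ is a nonempty compact metric space without isolated points, $m\ge2$, and $C_m(X)$ is the space of continuous maps $X\to R^m$ with the uniform norm. We use the maximum norm on $R^m$ and put $\mathbf 1=(1,\dots,1)$. The relation $y\le y'$ is coordinatewise, and $y\ll y'$ means strict inequality in every coordinate. Each $f\in C_m(X)$ defines the problem

$$\text{(VP)}\qquad \min f(x),\quad x\in X.$$

A point $x$ is *efficient* if $f(x')\le f(x)$ implies $f(x')=f(x)$. It is *weakly efficient* if no $x'$ satisfies $f(x')\ll f(x)$. These points form the sets $S(f)$ and $S_w(f)$, and the latter is closed. For each $x$ there is $x'\in S(f)$ with $f(x')\le f(x)$: minimize $\sum_i f_i$ over $\{f\le f(x)\}$. A statement holds for *most* problems if it holds on a dense $G_\delta$ set.

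**Definition 2.1** A *ranked set* is a set with $m$ total preorders, called rankings. An *equivalence* is a bijection that preserves each ranking in both directions. Subsets of $R^m$ are ranked by the coordinates, and $S(f)$ is ranked by $f_1,\dots,f_m$. Two problems have the same *order type* if their efficient sets are equivalent.

**Definition 2.2**

(i) A *pattern* is a nonempty finite subset of $R^m$ in which no two points are comparable or agree in any coordinate. We use the same word for equivalent ranked sets.

(ii) A *refinement* of a pattern $P$ is a pattern $P'$ with a surjection $\pi:P'\to P$ such that $p,q$ are ranked as $\pi(p),\pi(q)$ whenever $\pi(p)\ne\pi(q)$.

(iii) The *limit* of successive refinements $P_1\leftarrow P_2\leftarrow\cdots$ is the set of *threads*, that is, sequences $(p_k)$ with $\pi(p_{k+1})=p_k$. Distinct threads are ranked as their terms are at any level where they differ.

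Thus a refinement replaces each point by a small copy of an arbitrary pattern.

The following facts are standard; see [1, 2].

**Lemma 2.1** *Let $V\subset X$ be open. For all $g$ sufficiently close to $f$:*

(i) *if $V\supset f^{-1}(y)$ for some $y\in f(S(f))$, then $V\cap S(g)\ne\emptyset$;*

(ii) *if $V\supset S_w(f)$, then $V\supset S_w(g)$.*

*Proof* Let $g_n\to f$. For (i), take $x$ with $f(x)=y$ and $x_n\in S(g_n)$ with $g_n(x_n)\le g_n(x)$. Every cluster point $x'$ of $(x_n)$ satisfies $f(x')\le y$, hence $f(x')=y$. For (ii), every cluster point of a sequence $x_n\in S_w(g_n)$ lies in $S_w(f)$. □

Call $f$ *simple* if $S_w(f)$ is finite and every $f_i$ is injective on it. Then $S(f)=S_w(f)$, and this set is a pattern.

**Lemma 2.2**

(i) *Simple problems are dense in $C_m(X)$.*

(ii) *Let $f$ be simple, let $\pi:P'\to S(f)$ be a refinement, and let $\varepsilon>0$. There are a simple $g$ with $\|g-f\|<\varepsilon$ and an equivalence $P'\to S(g)$ sending each $p$ to a point within $\varepsilon$ of $\pi(p)$.*

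*Proof* Suppose that we have distinct points $x_j\in X$ and a pattern $\{y_j\}$ such that $y_j\ll f(x_j)$, $\|y_j-f(x_j)\|<\varepsilon$, and every $x\in X$ satisfies $y_j\ll f(x)$ for some $j$. Choose disjoint balls about the $x_j$ on which $y_j\ll f$ and $\|y_j-f\|<\varepsilon$. Let $\beta_j:X\to[0,1]$ be continuous, vanish outside the $j$th ball, and equal 1 exactly at $x_j$. Put

$$g=f+\sum_j\beta_j\,(y_j-f).$$

Then $\|g-f\|<\varepsilon$ and $g(x_j)=y_j$. Every other point $x$ satisfies $y_j\ll g(x)$ for some $j$. Hence $g$ is simple and $S(g)=\{x_j\}$.

For (i), take a finite $\varepsilon/4$-net in $f(X)$ and subtract $(\varepsilon/2)\mathbf 1$. Move its points by less than $\varepsilon/4$ to separate their coordinates, and keep the minimal ones as the $y_j$.

For (ii), place a very small copy of each fibre $\pi^{-1}(x)$ near $f(x)-(\varepsilon/2)\mathbf 1$. Since $x$ is not isolated, we can choose the required number of distinct points $x_j$ near $x$. □

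**Definition 2.3** An *$\varepsilon$-frame* consists of a simple problem $f$, an open ball $O$ about $f$, and disjoint open balls $V_p$ about the points $p\in S(f)$, all of radius less than $\varepsilon$. We require, for every $g\in O$, that:

(a) $S_w(g)\subset\bigcup_pV_p$;

(b) every $V_p$ meets $S(g)$;

(c) $f_i(p)<f_i(q)$ implies $g_i(x)<g_i(x')$ for all $x\in V_p$ and $x'\in V_q$.

The pattern of the frame is $S(f)$. A second frame is *subordinate* to the first if $\overline{O'}\subset O$ and each $\overline{V'_q}$ lies in some $V_p$. Its pattern is then a refinement of the first. A *chain* is a sequence of frames in which the $k$th is a $1/k$-frame and each is subordinate to its predecessor.

**Lemma 2.3** *Let $\varepsilon>0$.*

(i) *Every nonempty open set $\mathcal U\subset C_m(X)$ contains the ball of an $\varepsilon$-frame. If $\mathcal U$ lies in the ball of a given frame, the new frame can be chosen subordinate to it.*

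(ii) *Every refinement of the pattern of a frame is induced by a subordinate $\varepsilon$-frame.*

(iii) *The balls $O_k$ of a chain have a unique common point $g$. The set $S(g)=S_w(g)$ is equivalent to the limit of the patterns, by a homeomorphism for the product topology on threads. The mapping $S$ is upper and lower semicontinuous at $g$.*

*Proof* By Lemma 2.1 and continuity, every simple problem is the centre of arbitrarily small frames. Thus (i) and (ii) follow from Lemma 2.2.

In (iii), completeness gives $g$. Each thread determines nested balls in $X$ with exactly one common point. This identifies the space of threads with a compact set $Y\subset X$. By (a), $S_w(g)\subset Y$. By (b), $Y\subset\overline{S(g)}\subset S_w(g)$. By (c), the identification preserves rankings and each $g_i$ is injective on $Y$. If $x\in Y$ were dominated by an efficient $x'\ne x$, injectivity would give $g(x')\ll g(x)$, which is impossible. So $Y=S(g)$. Semicontinuity follows from (a) and (b). □

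Let $\mathcal P$ be any property of ranked sets that is invariant under equivalence. In the *refinement game*, Player I chooses a pattern, and then the two players alternately refine the current pattern. Player II wins if the limit has $\mathcal P$.

**Theorem 2.1** *The set $S(f)$ has $\mathcal P$ for most $f\in C_m(X)$ if and only if Player II has a winning strategy in the refinement game. In particular, the generic properties of order types do not depend on $X$.*

*Proof* Suppose that $\mathcal P$ holds on $\bigcap_kG_k$, with each $G_k$ open and dense. Player II builds a chain alongside the game, starting from a frame for $d(\cdot,x_0)\mathbf 1$, whose pattern is one point. She realizes the $k$th move of Player I by Lemma 2.3(ii). She then chooses a subordinate frame whose ball lies in $G_k$, and plays its pattern. By Lemma 2.3(iii), she wins.

For the converse we use the Banach–Mazur theorem [13, Theorem 8.33]. It states that a set is residual if, when two players alternately choose nested nonempty open sets, the second can force their intersection to lie in that set. Given her opponent's open set, the second player chooses a frame inside it, subordinate to her previous frame, and reads its pattern as a move of Player I. She realizes the winning reply by a subordinate frame and plays the ball of that frame. She takes the frames small enough to form a chain. By Lemma 2.3(iii), the intersection is a single problem whose efficient set has $\mathcal P$. □

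We also need a version in which the chain depends continuously on the problem.

**Lemma 2.4** *Suppose that a refinement $R_k(P)$ is prescribed for every pattern $P$ and every $k$. There is a dense $G_\delta$ set $Q$ in which each $f$ has a chain converging to it, with patterns satisfying $P_{2k}=R_k(P_{2k-1})$. Each initial segment of this chain is a locally constant function of $f\in Q$.*

*Proof* Proceed by induction on $k$. Inside each ball obtained at stage $k-1$, or inside $C_m(X)$ when $k=1$, consider the pairs of frames that extend the chain as required. Choose a maximal family of such pairs whose last balls are disjoint. By Lemma 2.3, the balls of stage $k$ have dense union. Let $Q$ be the intersection of these unions. Each $f\in Q$ lies in exactly one ball of each stage, and this determines its chain. □

**Corollary 2.1** *For most $f$, the set $S(f)=S_w(f)$ is a Cantor set on which every objective is injective, and every nonempty open subset of $S(f)$ contains a copy of every pattern.*

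*Proof* List the countably many types of patterns, each infinitely often. Let $R_k$ replace every point by the $k$th pattern, and apply Lemmas 2.3 and 2.4. □

## 3 Structural Stability

We begin with two objectives. Let $K\subset[0,1]$ be the ternary Cantor set. An *additive weight solution* of $f$ is a minimizer of $\sum_iw_if_i$ for some $w\in R^m_+\setminus\{0\}$. For real functions $\varphi_1,\dots,\varphi_m$, we write $\varphi(y)=(\varphi_1(y_1),\dots,\varphi_m(y_m))$.

**Theorem 3.1** *There are a dense $G_\delta$ set $Q\subset C_2(X)$ and a continuous map $(f,t)\mapsto h_f(t)$ from $Q\times K$ to $X$ with the following properties.*

(i) *Each $h_f$ is a homeomorphism of $K$ onto $S(f)$, along which $f_1$ strictly increases and $f_2$ strictly decreases.*

(ii) *For all $f,g\in Q$, the map $h_g\circ h_f^{-1}$ is an equivalence. It tends uniformly to the identity as $g\to f$ in $Q$.*

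(iii) *For each $f\in Q$ there are increasing homeomorphisms $\varphi_1,\varphi_2$ of $R$ such that every efficient solution is the unique additive weight solution of $\varphi\circ f$ for some strictly positive weight.*

*Proof* Apply Lemma 2.4, replacing every point by two points at the even steps. The second ranking of a planar pattern is the reverse of the first.

A triadic piece of $K$ can be partitioned into any prescribed finite number of triadic pieces; fix one way to do so for each number. Following the refinements, assign pieces $K_p$, $p\in P_k$, that partition $K$ in the order of the first ranking. Their diameters tend to zero. Each $t\in K$ therefore corresponds to one thread, and hence to a point $h_f(t)\in S(f)$. Lemma 2.3(iii) gives (i).

If $f,g$ share their first $k$ frames and $t,t'$ lie in the same $K_p$, $p\in P_k$, then $d(h_f(t),h_g(t'))<2/k$. This proves continuity and (ii).

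By (i), we can choose increasing homeomorphisms with $\varphi(f(h_f(t)))=(e^t,e^{-t})$ for $t\in K$. They do not change the efficient set. For $w=(e^{-t},e^t)$, every minimizer is efficient, and the weighted sum at $h_f(t')$ equals $2\cosh(t'-t)$. This proves (iii). □

**Remark 3.1** The restriction to $g\in Q$ in (ii) is needed, since problems with finite efficient sets are dense. Part (iii) shows that, for most problems with two objectives, the sufficient condition for essentiality in [4, Theorem 3.1] applies to all efficient solutions after a single rescaling.

For more objectives, we recover the patterns of a chain from the order type.

**Definition 3.1** A nonempty subset $B$ of a ranked set is a *block* if, in each ranking, each point outside $B$ is strictly below all of $B$ or strictly above all of $B$. A pattern with at least three points is *prime* if its only blocks are itself and the singletons. A *cell of degree $n$* is a block that can be partitioned into $n$ blocks, called its *parts*, whose representatives form a prime pattern.

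**Example 3.1** If $m\ge3$, prime patterns of every even size $2n\ge4$ exist. Let $\sigma$ be the permutation $2,4,\dots,2n,1,3,\dots,2n-1$, and take the points

$$\big(j,\ \sigma(j),\ -j-\sqrt2\,\sigma(j),\ j,\dots,j\big),\qquad 1\le j\le2n.$$

They form a pattern. A block is an interval of positions $j$ whose values $\sigma(j)$ also form an interval. If it has at least two points, it contains values of both parities, and hence the positions $n$ and $n+1$. It then contains the values $2n$ and $1$, so it is the whole pattern.

**Lemma 3.1**

(i) *A block $A$ that meets a cell $B$ either contains $B$ or lies in one of its parts. Consequently, the parts and the degree of a cell are unique, and any two cells are nested or disjoint.*

(ii) *If a ranked set is partitioned into $N$ cells of degrees greater than $N$, then these are exactly the maximal members of the family of cells of degree greater than $N$.*

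*Proof* (i) The parts met by $A$ form a block of a prime pattern. So $A$ meets one part or all of them.

Suppose that $A$ meets all parts but omits a point of a part $B_j$. Comparing this point with $A$, we see that in each ranking all the other parts lie on the same side of $B_j$. The same holds if $A$ meets only $B_j$ and contains a point $a\notin B$: each other part is then ranked against $B_j$ as $B$ is ranked against $a$. In either case the parts other than $B_j$ form a block of the prime pattern, a contradiction. This proves the first claim. It follows that the parts are the maximal proper blocks in $B$.

(ii) Any cell lies in one of the given cells or is a union of at least two of them. In the second case, (i) shows that each of its parts is a union of given cells, so its degree is at most $N$. □

Let $\Pi_N(f)$ consist of the maximal members of the family of cells of $S(f)$ of degree greater than $N$. When all these families are finite partitions of $S(f)$, they define successive refinements $\Pi_1(f)\leftarrow\Pi_2(f)\leftarrow\cdots$. We call this sequence, taken up to equivalences commuting with the refinement maps, the *signature* of $f$.

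**Theorem 3.2** *Let $m\ge3$. Then the problems of any given order type form a nowhere dense subset of $C_m(X)$. Moreover, there is a dense $G_\delta$ set $Q$ such that:*

(i) *Every $f\in Q$ has a signature. Two members of $Q$ have the same order type if and only if they have the same signature.*

(ii) *For $f\in Q$ and each $N$, the first $N$ terms of the signature are defined and constant on a neighborhood of $f$ in $C_m(X)$.*

(iii) *For $f\in Q$, every equivalence between two relatively open subsets of $S(f)$ is an identity map.*

*Proof* Inside any nonempty open set choose a frame, whose pattern has $N$ points, say. Replace these points by prime patterns of sizes greater than $N$, and realize this refinement by a subordinate frame. For every $g$ in the new ball, the $N$ sets $S(g)\cap V_p$ are cells of the chosen degrees. By Lemma 3.1(ii), they form $\Pi_N(g)$. Two different sets of degrees thus give two balls that have no order type in common. Every order type misses one of them, which proves nowhere density.

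Now apply Lemma 2.4, replacing the $N_k$ points of $P_{2k-1}$ by prime patterns of pairwise distinct sizes greater than $N_k$. Then $N_k\to\infty$. For $g$ in the ball $O_{2k}$, call the sets $S(g)\cap V_p$, $p\in P_{2k-1}$, the *cells of level $k$*. They form $\Pi_{N_k}(g)$.

By Lemma 3.1, the cells not contained in a cell of level $k$ correspond exactly to the cells of $P_{2k-1}$, with the same degrees. Hence, for $N\le N_k$, the families $\Pi_N(g)$ are finite partitions whose patterns and refinement maps depend only on $P_{2k-1}$. This proves (ii) and the existence of the signature. The signature is defined from the rankings alone, and $S(f)$ is equivalent to its limit by Lemma 2.3(iii). This proves (i).

For (iii), let $h:U\to U'$ be such an equivalence and let $x\in U$. Choose a level cell $B'$ with $h(x)\in B'\subset U'$. The level cells containing $x$ shrink to $\{x\}$, and $h^{-1}(B')$ is a cell of $U$. By Lemma 3.1(i), applied in $U$, one of these level cells $B$ lies in $h^{-1}(B')$. Thus $h(B)$ is a cell of $B'$, and hence of $S(f)$.

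For large $l$, both $B$ and $h(B)$ are unions of cells of level $l$. These are their maximal cells of degree greater than $N_l$, so $h$ maps each such cell in $B$ onto a cell of level $l$ of the same degree. The degrees are distinct, so $h$ maps each of them onto itself. Letting $l\to\infty$ gives $h(x)=x$. □

Smoothness does not restore structural stability. For a closed smooth manifold $X$ and real $r\ge0$, let $C^r_m(X)$ be the closure of the smooth maps $X\to R^m$ in the $C^r$ norm. This is the usual space for integer $r$, and the little Hölder space otherwise.

For $m\ge3$, call $f\in C^2_m(X)$ *nondegenerate* if $f_1$ has a unique minimizer, its Hessian $H$ there is positive definite, and $df_2,df_3$ are linearly independent there. Let $\kappa(f)\in(-1,1)$ be the cosine of the angle between these two covectors in the inner product $H^{-1}$.

**Theorem 3.3** *Let $m\ge3$ and let $X$ be a closed smooth manifold of dimension at least 2. Nondegenerate problems of the same order type have the same value of $\kappa$. Consequently, every order type is nowhere dense in $C^r_m(X)$ for $r\ge2$.*

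*Proof* We use a ratio of logarithms of multipliers, as Palis [14] did for conjugacies of dynamical systems. After increasing affine changes of the objectives, a suitable chart gives

$$f_1=|x|^2+o(|x|^2),\qquad f_2=-\langle a,x\rangle+o(|x|),\qquad f_3=-\langle b,x\rangle+o(|x|),$$

where $a,b$ are Euclidean unit vectors with $\langle a,b\rangle=\kappa$. For small $t,t'>0$, define

$$u_j(t)=\min\{f_j: f_1\le t\},\qquad J(t,t')=\min\{f_1: f_2\le u_2(t),\ f_3\le u_3(t')\},$$

$$A(t)=J(t,t),\qquad B(t)=J(A(t),t).$$

Dividing $x$ by $\sqrt t$ shows that $u_2(t)\sim u_3(t)\sim-\sqrt t$. For $s\ge1$ with $\kappa s<1$,

$$\min\{|x|^2:\langle a,x\rangle\ge s,\ \langle b,x\rangle\ge1\}=\frac{s^2-2\kappa s+1}{1-\kappa^2}.$$

These constraints are strictly feasible, so the rescaled minima defining $A$ and $B$ converge to minima of this form. Fix $s=\sqrt{2/(1+\kappa)}>1$, which satisfies $\kappa s<1$. We obtain

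$$A(t)\sim s^2t,\qquad B(t)\sim\beta t,\qquad \beta=\frac{s^3(s^2+3s+4)}{4(s+1)}.$$

All the minima defining $u_j$ and $J$ are attained on $S(f)$. Thus $A$ and $B$ take values in $T=f_1(S(f))$, and $T$ accumulates at 0. An equivalence of two nondegenerate problems induces an increasing bijection between their sets $T$, which conjugates both $A$ and $B$ near 0. Comparing the iterates $A^p(t)$ and $B^q(t)$ as $t\to0$, for all positive integers $p,q$, shows that $\log\beta/\log s$ is the same for both problems.

Now

$$\frac{d\log\beta}{d\log s}=4-\frac{2s^2+8s+4}{s^3+4s^2+7s+4}.$$

The derivative of the last fraction has numerator $4-16s-30s^2-16s^3-2s^4$, which is negative for $s\ge1$. So $\log\beta$ is a strictly convex function of $\log s$ that vanishes at $s=1$. Hence $\log\beta/\log s$ is strictly increasing, and it determines $s$ and $\kappa$.

For $r\ge2$, nondegenerate problems are open and dense, and $\kappa$ is continuous on them. Replacing $f_3$ by $f_3+\varepsilon f_2$ shows that $\kappa$ is nowhere locally constant. The last assertion follows. □

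## 4 Further Properties: Rescaled Objectives and Additive Weights

We now show that the order type can prevent every rescaling from making the additive weight method effective.

**Definition 4.1** A *rescaling* for $f$ is a family of nondecreasing functions $\varphi_i:R\to R$ such that $\varphi_i$ is strictly increasing on $f_i(S(f))$. It may depend on $f$ and need not be continuous.

**Example 4.1** Let $m=2$ and let $f$ be arbitrary. Put $\varphi_1(t)=t$ and $\varphi_2(t)=-\min\{f_1:f_2\le t\}$, extended by a constant below $\min f_2$. This is a rescaling. The function $f_1+\varphi_2(f_2)$ is nonnegative and vanishes on $S(f)$, so every efficient solution becomes an additive weight solution.

For the rest of this section, $m\ge3$ and $M\ge m$ is an integer. Let $\Delta_M=\{w:\sum_iw_i=1,\ w_i\ge1/M\text{ for all }i\}$.

**Definition 4.2** A set $Y\subset R^m$ of pairwise incomparable points is *$M$-proper* if

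$$\max_i(p_i-q_i)\le M\max_i(q_i-p_i)\qquad\text{for all }p,q\in Y.$$

It is *$M$-supported* if each $p\in Y$ minimizes $\langle w,\cdot\rangle$ on $Y$ for some $w\in\Delta_M$.

An $M$-supported set is $M$-proper, because $w_i(p_i-q_i)\le\sum_{j\ne i}w_j(q_j-p_j)\le\max_j(q_j-p_j)$.

The next lemma shows that a flat piece of frontier forces a rescaling with bounded trade-offs to be bi-Lipschitz. Put

$$H_0=\Big\{y\in R^m:\ \sum_iy_i=0,\ 1<\|y\|<10\Big\}.$$

**Lemma 4.1** *Let $D\subset R^m$ be countable, with $D\cap H_0$ dense in $H_0$. Suppose that every nonempty finite subset of $D$ is equivalent to an $M$-proper (resp. $M$-supported) pattern. Then there are functions $\varphi_i:[-5,5]\to R$, with all difference quotients in $[1/(4M^2),4M^2]$, such that $\varphi(D\cap[-5,5]^m)$ is $M$-proper (resp. $M$-supported).*

*Proof* Exhaust $D$ by increasing finite sets $D_k$. Choose strictly increasing $\varphi_i^k:R\to R$ such that $\varphi^k(D_k)$ has the assumed property. By translations and one common dilation, arrange that $\varphi^k_i(0)=0$ and $\varphi_1^k(1)=1$.

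Let $i\ne j$, $0<h\le1/2$ and $s,t\in[-5,5]$, with $s=2$ or $t=2$. There are $p,q\in H_0$ such that

$$q_i<s,\quad s+h<p_i,\qquad t<p_j<q_j<t+2h,\qquad q_l<p_l\quad(l\ne j).\tag{1}$$

Indeed, take $q_i=s-h/8$, $p_i=s+9h/8$, $p_j=t+h/4$ and $q_j=t+7h/4$. In each point, take the remaining $m-2$ coordinates equal to one another, so that the total sum is zero. Conditions (1) are open, so we may take $p,q\in D$. For large $k$, properness gives

$$\varphi_i^k(s+h)-\varphi_i^k(s)\le M\big[\varphi_j^k(t+2h)-\varphi_j^k(t)\big].$$

Apply this twice, passing through the level 2 of an index different from $i$ and $j$. For any $i,j$, possibly equal, any $s,t\in[-5,5]$ and any $0<h\le1/4$, we get

$$\varphi_i^k(s+h)-\varphi_i^k(s)\le M^2\big[\varphi_j^k(t+4h)-\varphi_j^k(t)\big]\tag{2}$$

for all sufficiently large $k$.

Take $j=1$, $t=0$, $h=1/4$ and finitely many $s$. This bounds the functions uniformly on $[-5,5]$. By Helly's selection theorem, a subsequence converges pointwise there to nondecreasing functions $\varphi_i$. They satisfy $\varphi_1(1)-\varphi_1(0)=1$, and they satisfy (2) for intervals within $[-5,5]$.

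Average the right side of (2), with $j=1$, over a partition of $[0,1]$ into intervals of length $4h$. Likewise, average the left side, with $i=1$, over a partition into intervals of length $h$. For arbitrarily small $h$, this gives

$$\varphi_i(s+h)-\varphi_i(s)\le4M^2h,\qquad \varphi_j(t+4h)-\varphi_j(t)\ge h/M^2.$$

Together with monotonicity, these inequalities give the stated bounds. Finally, both properties in Definition 4.2 pass to the limit, the second by compactness of $\Delta_M$. □

**Lemma 4.2** *For each $M$, some pattern is not equivalent to any $M$-proper pattern.*

*Proof* Choose a pattern $\{p,q\}$ with $\|p\|,\|q\|<1/m$ and $\max_i(p_i-q_i)>16M^5\max_i(q_i-p_i)$. Each point of $H_0$ has a coordinate above $1/m$ and another below $-1/m$, so it is incomparable with $p$ and $q$. Form $D$ by adding a countable dense subset of $H_0$, with no coordinate value repeated.

If the assertion failed, Lemma 4.1 would apply to $D$. Its bounds would give $\max_i(p_i-q_i)\le16M^5\max_i(q_i-p_i)$, a contradiction. □

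**Theorem 4.1** *Let $m\ge3$. For most $f\in C_m(X)$ and every rescaling $\varphi$ for $f$, the points of $S(f)$ that are properly efficient for $\varphi\circ f$ in the sense of Geoffrion* [15] *form a meagre subset of $S(f)$.*

*Proof* Take $f$ as in Corollary 2.1. Let $E_M$ consist of those $x\in S(f)$ for which $p=\varphi(f(x))$ satisfies the inequality of Definition 4.2 for all $q\in\varphi(f(S(f)))$. Every properly efficient point of $S(f)$ lies in some $E_M$.

Suppose that $E_M$ is dense in a nonempty open subset of $S(f)$. That subset contains the pattern of Lemma 4.2. Since $f$ is continuous, we can move the points of this pattern into $E_M$ without changing their rankings. Their images under $\varphi\circ f$ form an equivalent $M$-proper pattern, a contradiction. So each $E_M$ is nowhere dense. □

For differentiable problems we need an obstruction that lies on an almost flat surface. Fix $1<\nu<2$ and let

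$$W(t)=\sum_{k\ge0}2^{-\nu k}\cos(2^kt),$$

a Weierstrass function of Hölder class $C^\nu$. Call a function $u$ *regular at $t$* if $u(t+h)=u(t)+ch+O(h^2)$ for some $c$.

The function $W$ is regular nowhere. To see this, take a Schwartz function $\psi$ such that $\int e^{i\xi u}\psi(u)\,du$ is supported in $(1/2,2)$ and equals 1 at $\xi=1$. Then

$$\Big|\int W(t+2^{-k}u)\psi(u)\,du\Big|=2^{-\nu k-1}.$$

The moments of $\psi$ vanish, so regularity at $t$ would make this integral $O(4^{-k})$.

Let $\chi$ be a smooth function on $R^{m-1}$, equal to 1 near 0 and supported in $\{\sum_i|x_i|<1/2\}$. Put

$$b(x)=\chi(x)W(x_1),\qquad \gamma(x)=-\sum_ix_i+\varepsilon b(x),\qquad \Gamma_\varepsilon=\operatorname{graph}\gamma\cap(-10,10)^m.$$

We take $\varepsilon>0$ so small that $|\varepsilon b|\le1/4$ and $|\varepsilon\,\partial_ib|\le1/2$. Then $\gamma$ is strictly decreasing in each variable, and $\Gamma_\varepsilon\cap\{\|y\|>1\}=H_0$.

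**Lemma 4.3** *For every such $\varepsilon$ and every $M$, the surface $\Gamma_\varepsilon$ contains a pattern that is not equivalent to any $M$-supported pattern.*

*Proof* Suppose not. Apply Lemma 4.1 to a countable dense set $D\subset\Gamma_\varepsilon$ with no coordinate value repeated. The supporting hyperplanes that it provides are graphs of affine functions on $R^{m-1}$ with slopes in $[-M,-1/M]$. Let $G$ be their supremum, a finite convex function, and put $\Phi(x)=(\varphi_i(x_i))_{i<m}$. By density and continuity,

$$\varphi_m(\gamma(x))=G(\Phi(x))\qquad\text{whenever }(x,\gamma(x))\in(-5,5)^m.\tag{3}$$

We use Alexandrov's theorem [16, Theorem 13.51]: at almost every $z$, the function $G$ has a second order expansion, and

$$\nabla G(z')-\nabla G(z)=O(|z'-z|)$$

as $z'\to z$ through points of differentiability. Call such $z$ *good*. Since $\Phi$ is bi-Lipschitz, $\Phi(x)$ is good for almost every $x$.

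Consider first the box $(-4,1)\times(2,3)\times(-1/m,0)^{m-3}$. There (3) holds and $\gamma(x)=-\sum_ix_i$. Differentiating (3) in $x_1$ and in $x_2$ gives, almost everywhere,

$$\varphi_1'(x_1)=\varphi_2'(x_2)\,\frac{\partial_2G(\Phi(x))}{\partial_1G(\Phi(x))}.\tag{4}$$

By Fubini's theorem, fix $x_2,\dots,x_{m-1}$ so that (4) holds and $\Phi(x)$ is good for almost every $x_1\in(-4,1)$. At each such $x_1$, equation (4) gives $\varphi_1'(t)-\varphi_1'(x_1)=O(|t-x_1|)$ for almost every $t$ near $x_1$. By integration, $\varphi_1$ is regular almost everywhere in $(-4,1)$. The values of $\gamma$ along this line cover $(-1,1)$. So (3) shows that $\varphi_m$ is regular almost everywhere in $(-1,1)$.

Now consider $x$ near 0. Here $\gamma(x)\in(-1,1)$, and $\gamma$ is bi-Lipschitz in $x_1$. Hence, for almost every such $x$, the point $\Phi(x)$ is good, $\varphi_1$ is regular at $x_1$, and $\varphi_m$ is regular at $\gamma(x)$. Regularity is preserved by composition and by inversion of a bi-Lipschitz function. Thus $\gamma=\varphi_m^{-1}\circ G\circ\Phi$ is regular in its first variable at $x$. This makes $W$ regular at $x_1$, a contradiction. □

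For every $f$, the set $S(f)$ is a Baire space. Indeed, its complement is the union of the closed sets

$$\Big\{x:\ f(x')\le f(x)\text{ and }\sum_if_i(x')\le\sum_if_i(x)-1/k\text{ for some }x'\Big\},\qquad k\ge1.$$

**Theorem 4.2** *Let $m\ge3$ and let $X$ be a closed smooth manifold of dimension at least $m-1$.*

(i) *Let $0\le r<2$. For most $f\in C^r_m(X)$ and every rescaling $\varphi$ for $f$, the points of $S(f)$ that are additive weight solutions of $\varphi\circ f$ form a meagre subset of $S(f)$. If $\varphi$ is continuous, this subset is nowhere dense in $S(f)$.*

(ii) *Let $r\ge2$. For an open dense set of $f\in C^r_m(X)$, the additive weight solutions of $f$ itself contain a nonempty open subset of $S(f)$.*

*Proof* (i) Call a pattern an *$M$-obstruction* if it is not equivalent to an $M$-supported pattern and, for each $j$, it contains points $p,q$ with $q_l<p_l$ for all $l\ne j$. By Lemma 4.3 and (1), each $\Gamma_\varepsilon$ contains an $M$-obstruction. We choose $\nu$ with $\max\{r,1\}<\nu<2$.

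For an open set $V\subset X$, let $\mathcal G(V,M)$ be the interior of the set of $f\in C^r_m(X)$ for which $S(f)\cap V$ is empty or contains an $M$-obstruction. We claim that $\mathcal G(V,M)$ meets every nonempty open set $\mathcal U$. This is clear unless some $f\in\mathcal U$ has an efficient solution $x_0\in V$. In that case we make successive perturbations, all small enough to stay in $\mathcal U$.

*Step 1: a smooth, locally convex problem.* Add $\theta\mathbf 1$ to $f$, where $\theta\ge0$ is small, smooth and vanishes only at $x_0$. Now no $x\notin V$ satisfies $f(x)\le f(x_0)$. This condition is open, and it implies $S(f)\cap V\ne\emptyset$. We may therefore assume that $f$ is smooth, and choose $x_0\in S(f)\cap V$ anew.

Take a chart centred at $x_0$ and a smooth cutoff $\zeta$ with values in $[0,1]$, equal to 1 near 0. Add to $f$ the map

$$\big(L|x|^2\zeta(x/s)+\theta(x)\big)\mathbf 1,$$

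with $\theta$ as above for the new $x_0$. The first term has $C^r$ norm $O(Ls^{2-r})$. Take $L$ large and then $s$ small. Every $f_i$ then has positive definite Hessian on the closure of some open coordinate ball $V'\subset V$ about $x_0$. Also, $f(x)\le f(x_0)$ holds only for $x=x_0$. By compactness, there is $\eta>0$ such that

$$f(x)\le f(x_0)+\eta\mathbf 1\quad\Longrightarrow\quad x\in V'.\tag{5}$$

*Step 2: a flat piece of frontier.* Since $x_0$ is efficient, $\sum_iw_i\,df_i(x_0)=0$ for some nonzero $w\ge0$. Replace $w$ by a nearby strictly positive vector. Since $\dim X\ge m-1$, we can adjust the differentials slightly so that they satisfy the new relation and have rank $m-1$. A small smooth perturbation does this while preserving (5) and convexity on $V'$.

Increasing affine changes of the objectives preserve $\mathcal G(V,M)$. So we may assume that $w=\mathbf 1$ and $f(x_0)=0$. Then $\sigma=\sum_if_i$ is nonnegative on $V'$ and vanishes to second order at $x_0$. Moreover, $F=(f_1,\dots,f_{m-1})$ is a submersion at $x_0$.

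Subtract $\zeta(x/s')\sigma(x)$ from $f_m$, with $s'$ small. This change is supported in $V'$ and has $C^r$ norm $O(s'^{\,2-r})$. The new sum $\sigma$ is nonnegative on $V'$ and vanishes near $x_0$.

*Step 3: inserting the obstruction.* Choose $0<\rho<\eta/11$ so small that $F(V'\cap\{\sigma=0\})$ contains $(-10\rho,10\rho)^{m-1}$. Put

$$g=\big(F,\ f_m+\rho\varepsilon b(F/\rho)\big)=\big(F,\ \rho\gamma(F/\rho)+\sigma\big).$$

Since $\nu>r$, we have $g\in C^r_m(X)$, and $g\in\mathcal U$ for small $\varepsilon$. Clearly $\rho\Gamma_\varepsilon\subset g(V')$.

Suppose that $g(x)\le y\in\rho\Gamma_\varepsilon$. Then $f(x)\le11\rho\mathbf 1$, so $x\in V'$ by (5). Thus $g(x)$ lies on or above the graph of the strictly decreasing function $\rho\gamma(\cdot/\rho)$, which forces $g(x)=y$. Hence every $y\in\rho\Gamma_\varepsilon$ is an efficient value, and $g^{-1}(y)\subset V$.

Choose an $M$-obstruction in $\rho\Gamma_\varepsilon$. By Lemma 2.1(i), every problem near $g$ has efficient solutions in $V$ whose values are close to its points. These solutions have the same rankings. Therefore $g\in\mathcal G(V,M)$, which proves the claim.

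*Step 4: conclusion.* Let $f$ belong to all the sets $\mathcal G(V,M)$, with $V$ in a countable base, and let $\varphi$ be a rescaling. Let $A_M$ consist of the points of $S(f)$ that minimize $\langle w,\varphi\circ f\rangle$ for some $w\in\Delta_M$. Define $Z_j$ in the same way, using nonzero weights $w\ge0$ with $w_j=0$.

Suppose that one of these countably many sets is dense in a nonempty $S(f)\cap V$. We can move an $M$-obstruction into that set without changing its rankings. For $A_M$, its image under $\varphi\circ f$ is then $M$-supported, which is impossible. For $Z_j$, one of its points is strictly worse than another in every objective except the $j$th, which is also impossible. So all these sets are nowhere dense, and their union is meagre. If $\varphi$ is continuous, the union is closed in the Baire space $S(f)$, and hence nowhere dense.

(ii) For an open dense set of $f$, the function $\sum_if_i$ has a unique minimizer $x_0$, its Hessian there is positive definite, and $df(x_0)$ has rank $m-1$. For density, first perturb the sum, and then perturb the objectives while keeping their sum fixed.

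An efficient point $x$ near $x_0$ is a critical point of $\langle w,f\rangle$ for some $w$ in the unit simplex. The rank condition forces $w$ to be close to $\mathbf 1/m$. For such $w$, the function $\langle w,f\rangle$ is strictly convex on a fixed coordinate ball about $x_0$ and attains its global minimum there. Hence $x$ is that minimizer. □

## 5 Conclusions

We have studied the efficient set of (VP) together with the rankings that the objectives induce on it.

Sections 2 and 3 describe this structure for most continuous problems on a compact metric space without isolated points. Its generic properties are decided by the refinement game. Two objectives give a single generic order type, along which all efficient solutions can be followed continuously within a residual set of problems. With three or more objectives, the signature classifies most problems. Each finite part of it is stable, but every order type is nowhere dense. Nowhere density also holds in $C^r$, $r\ge2$, on closed manifolds of dimension at least 2. We have not proved it for $0<r<2$.

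Section 4 shows that, with three or more objectives, unbounded trade-offs in a typical continuous problem cannot be removed by rescaling. On closed manifolds of dimension at least $m-1$, it also identifies $r=2$ as the exact smoothness at which additive weights begin to reach an open part of a typical efficient set, whether or not the objectives are rescaled.
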